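\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\LL}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{A service system with on-demand agents who rarely leave:\\ sharp lower bounds for feedback invitations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the service system of Nguyen and Stolyar, agents are invited by a feedback scheme with an integer gain $\gamma\ge1$ and a real gain $\epsilon>0$, and an agent stays for another service with probability $\alpha$. The known fluid stability conditions can be met by gains that do not depend on $\alpha$. We show that the performance of the scheme has no such uniformity, and we determine how much of the loss can be recovered by tuning.

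Let $\rho$ be the offered load and $\theta=(1-\alpha)\sqrt\rho$. Fix the service and acceptance rates, and let $\rho\to\infty$ and $\theta\to0$ with $\log(1/\theta)=o(\rho)$. The smallest achievable steady-state mean number of waiting customers and agents is then asymptotic to
\[
\frac1{1-\alpha},\qquad \sqrt{2\rho\log(1/\theta)},\qquad J_*\sqrt\rho\quad(J_*\approx1.19)
\]
when the minimum is taken, respectively, over the gains satisfying the original Nguyen--Stolyar conditions, over all gains, and over all invitation policies. Thus no choice of gains is order-optimal in this regime. For fixed gains in a range that contains those conditions, and all large $\rho$, the mean queue has order $\sqrt\rho+1/(1-\alpha)$ uniformly in $\alpha$.
\end{abstract}

\section{Introduction}

We consider a service system whose servers, called \emph{agents}, are invited in real time and arrive after a random delay. An agent who finishes a service stays for another one with probability $\alpha$, so a working session consists of $1/(1-\alpha)$ services on average. The controller issues and withdraws invitations, but cannot send an agent away. Its aim is to keep both the customer queue and the agent queue short.

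Nguyen and Stolyar \cite{NS} introduced this model and analyzed a stylized form of the feedback scheme of \cite{patent}. If $X$ is the number of pending invitations and $Y$ is the agent queue minus the customer queue, the scheme follows, roughly, $dX=-\gamma\,dY-\epsilon Y\,dt$, subject to $X\ge0$. Their main results are two conditions on $(\gamma,\epsilon)$ under which the fluid limits are locally stable at the point with empty queues. Their simulations, with $\alpha\le0.9$, show good performance under these conditions.

A later paper \cite{NS2} adds abandonment and weakens the conditions. Both papers keep $\alpha$ fixed as the load $\rho$ grows, and neither estimates the steady state. For $\alpha=0$, under a restriction on the gains, Pang and Stolyar \cite{PS} prove positive recurrence at large loads and outline a proof that steady-state queues have order $\sqrt\rho$. For a related policy, again without returning agents, Stolyar and Wang \cite{SW} obtain queues of size $o(\sqrt\rho)$ by letting the gain grow. Feedback rules with square-root behavior are also known for cloud systems in which servers can be both created and deleted \cite{GFP}.

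The second condition of \cite{NS} can be met by one pair of gains for every $\alpha<1$. It is therefore natural to ask whether the stability results can be strengthened to an $O(\sqrt\rho)$ bound on the queues that is uniform in $\alpha$, or at least whether retuning the gains gives such a bound. Both answers are negative.

Our \textbf{main results} (Theorems \ref{t2} and \ref{t3}) concern sessions that are much longer than $\sqrt\rho$, but not exponentially long in $\rho$. Theorem \ref{t2} gives the mean queue for arbitrary gains (with $\gamma$ a positive integer, as in \cite{NS}). It assumes no fluid stability. Its bounds are always within a factor of two of each other, and it identifies the exact constant unless $\gamma$ is comparable to $(1-\alpha)\rho$. Theorem \ref{t3} gives, with sharp constants, the best performance under the conditions of \cite{NS}, under any gains, and under any policy. The three answers have different orders. Theorem \ref{t4} shows that, for fixed gains satisfying the conditions of \cite{NS}, the loss begins exactly when the session length exceeds the order $\sqrt\rho$.

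The proofs set the steady-state drift of test functions to zero, in the tradition of Kingman \cite{King} and Eryilmaz and Srikant \cite{ES}. The main step is to study the system at the moments when invitations are accepted, and to localize a Kingman-type identity at those moments, uniformly in the gains. The limit distribution behind the constant $J_*$ is that of Halfin and Whitt \cite{HW}, and its optimization over constant staffing levels is due to Borst, Mandelbaum and Reiman \cite{BMR}.

\subsection{Organization of the paper}

Section \ref{s2} collects background facts, Section \ref{s3} defines the model, and Section \ref{s4} states the results. The four theorems are proved in Sections \ref{s5}--\ref{s8}. Section \ref{s9} contains examples, including explicit bounds for a finite system, and Section \ref{s10} concludes.

\subsection{Basic notations and conventions}

We write $x^+=\max\{x,0\}$, $x^-=(-x)^+$, $x\wedge y=\min\{x,y\}$ and $\E[f;A]=\E[f\one_A]$. The relation $x\sim y$ means $x/y\to1$. The standard normal density and distribution function are $\phi$ and $\Phi$. A process written without a time argument has its stationary distribution. The generator of a Markov chain is $\LL$, and
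\[
\LL(fg)=f\LL g+g\LL f+\Gamma(f,g),
\]
where $\Gamma(f,g)$ is the sum, over transitions, of the rate times the product of the increments of $f$ and $g$. The constant $C$ may change from line to line.

\section{Some background facts}\label{s2}

\begin{prop}[Foster--Lyapunov criterion, see \cite{MT}]\label{p1}
Consider an irreducible non-explosive countable Markov chain with finitely many transitions out of each state. If $F\ge0$, $f\ge1$ and $\LL F\le-f$ outside a finite set, then the chain is positive recurrent and $\E f<\infty$.
\end{prop}

\begin{prop}[Poisson moderate deviations]\label{p2}
Let $\Pi$ be Poisson with mean $\lambda\to\infty$, and let $x\to\infty$ with $x=o(\sqrt\lambda)$. Then
\[
\E(\Pi-\lambda-x\sqrt\lambda)^+=\sqrt\lambda\,e^{-(1+o(1))x^2/2}.
\]
\end{prop}

The upper bound follows from $y^+\le e^{ty}/t$ with $t=x/\sqrt\lambda$. The lower bound follows from Stirling's formula, applied to the values of $\Pi$ between $\lambda+(x+1)\sqrt\lambda$ and $\lambda+(x+2)\sqrt\lambda$.

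\section{Model and algorithm}\label{s3}

Customers arrive in a Poisson process of rate $\Lambda$ and have independent exponential service requirements of rate $\mu$. Each pending invitation is accepted at rate $\beta$. A waiting customer and a waiting agent are matched at once. After a service the customer leaves, and the agent stays with probability $\alpha\in[0,1)$. Put
\[
\delta=1-\alpha,\qquad \rho=\Lambda/\mu,\qquad \sigma=\sqrt\rho,\qquad \theta=\delta\sigma,\qquad c=\delta\Lambda=\mu\theta\sigma .
\]
Let $X$ be the number of pending invitations, and let $N$ and $V$ be the numbers of customers and agents in the system. Then $Z=N\wedge V$ services are in progress. With $Y=V-N$, the agent queue is $Y^+$ and the customer queue is $Q=Y^-$. Our performance measure is the mean total queue $\E|Y|$.

\emph{Scheme B} of \cite{NS} has two \emph{gains}, an integer $\gamma\ge1$ and a real $\epsilon>0$. In our coordinates it is the following Markov chain on $\mathbb Z_+^3$.
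\begin{center}
\begin{tabular}{lll}
event & rate & new value of $(X,N,V)$\\ \hline
arrival & $\Lambda$ & $(X+\gamma,\ N+1,\ V)$\\
acceptance & $\beta X$ & $((X-\gamma)^+,\ N,\ V+1)$\\
completion, agent stays & $\alpha\mu Z$ & $((X-\gamma)^+,\ N-1,\ V)$\\
completion, agent leaves & $\delta\mu Z$ & $(X,\ N-1,\ V-1)$\\
correction & $\epsilon|Y|$ & $((X-\operatorname{sgn}Y)^+,\ N,\ V)$
\end{tabular}
\end{center}
Theorems 2 and 3 of \cite{NS} show, for $\alpha\in(0,1)$, that its fluid limits are locally stable if
\begin{equation}\label{ns1}
\frac{\beta\gamma^2}4<\epsilon<\frac{\beta\gamma^2}2,\qquad
\epsilon>\frac{\beta\gamma^2}2-\frac{\alpha\gamma\mu}2+\frac{\delta\mu^2}{2\beta},\qquad
\gamma>\frac{\delta\mu}{\alpha\beta},
\end{equation}
or if
\begin{equation}\label{ns2}
\epsilon<\frac{\beta\gamma^2}2-\frac{\alpha\gamma\mu}2,\qquad \gamma>\frac{\alpha\mu}\beta .
\end{equation}

More generally, a \emph{policy} is any rule, possibly randomized, that chooses $X(t)\in\mathbb Z_+$ from the observed past, together with a stationary version of $(X,N,V)$ that has finite means. A policy may use the values of all system parameters. Under any policy, $(N,V)$ moves as in the first four rows of the table. We use $\LL$ for the corresponding drift, so that $\E\LL f=0$ whenever $f(N,V)$ has bounded increments.

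\section{Main results}\label{s4}

\begin{thm}\label{t1}
For all values of the system parameters and gains, Scheme B has a unique stationary distribution. It has finite moments of all orders, and it is supported on the set $\{X+\gamma Y\ge\gamma\}$.
\end{thm}

We next consider sequences of systems in which $\beta$ and $\mu$ are fixed and
\begin{equation}\label{H}
\rho\to\infty,\qquad \theta=(1-\alpha)\sqrt\rho\to0 .
\end{equation}
For most statements we also assume that $1-\alpha$ is not exponentially small:
\begin{equation}\label{H2}
\log(1/\theta)=o(\rho).
\end{equation}
The gains may vary along the sequence in any way. Define
\[
a=\frac{\beta\gamma^2}{\epsilon(1-\alpha)},\qquad a_0=\frac{\gamma+1}{2\gamma}\,a,\qquad b=\sqrt{2\rho\log(1/\theta)} .
\]

\begin{thm}[Mean queue for arbitrary gains]\label{t2}
Assume \eqref{H} and \eqref{H2}. Under Scheme B with any sequence of gains, $\E Q=o(\sqrt\rho)$ and
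\[
(1-o(1))\max\{a_0,b\}\le\E|Y|\le(1+o(1))\max\{a,b\}.
\]
If $\gamma/((1-\alpha)\rho)\to0$, then $\E|Y|\sim\max\{a,b\}$. If $\gamma/((1-\alpha)\rho)\to\infty$, then $\E|Y|\sim\max\{a_0,b\}$.
\end{thm}

\begin{thm}[Limits of tuning]\label{t3}
Assume \eqref{H} and \eqref{H2}. The infimum of $\E|Y|$ is asymptotic to
\begin{itemize}
\item[(i)] $1/(1-\alpha)$, over Scheme B with gains satisfying \eqref{ns1} or \eqref{ns2};
\item[(ii)] $\sqrt{2\rho\log(1/\theta)}$, over Scheme B with arbitrary gains;
\item[(iii)] $J_*\sqrt\rho$, over all policies, where
\[
J_*=\min_{s>0}J(s)\approx1.19,\qquad J(s)=s+\frac{\phi(s)}{s\,(s\Phi(s)+\phi(s))}.
\]
\end{itemize}
Part (iii) does not require \eqref{H2}.
\end{thm}

\begin{thm}[Fixed gains, all return probabilities]\label{t4}
Fix $\beta,\mu$ and gains with $\epsilon<\beta\gamma^2$. There are positive constants $C_1,C_2,\rho_0$ such that, under Scheme B, for all $\rho\ge\rho_0$ and all $\alpha\in[0,1)$,
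\[
C_1\Big(\sqrt\rho+\frac1{1-\alpha}\Big)\le\E|Y|\le C_2\Big(\sqrt\rho+\frac1{1-\alpha}\Big).
\]
\end{thm}

Each of \eqref{ns1} and \eqref{ns2} implies $\epsilon<\beta\gamma^2$. With such fixed gains, the mean queue is therefore $O(\sqrt\rho)$ as $\rho\to\infty$ if and only if $\theta$ stays bounded away from zero.

Here is an informal explanation of the two terms in Theorem \ref{t2}. Agents leave at mean rate $c$, so $\E X=c/\beta$. But $X$ is a reflected random walk with variance about $2\gamma^2\Lambda$ per unit time and drift about $-\epsilon Y$, and such a walk has mean about $\gamma^2\Lambda/(\epsilon Y)$. The two values agree only if $Y\approx a$. This effect comes from fluctuations at the boundary $X=0$, which the fluid limit does not record. A large $\epsilon$ removes it, but a second effect remains. The scheme answers every customer queue with at least as many invitations, and the agents so acquired stay for a long time. Hence $V$ follows the maximum of $N$ over a period of order roughly $1/\theta$, which is about $\rho+b$.

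\section{Drift formulas and proof of Theorem \ref{t1}}\label{s5}

Let $R=\beta X+\alpha\mu Z$ be the rate of upward jumps of $Y$. We use the centered variables
\[
n=N-\rho,\quad v=V-\rho,\quad z=Z-\rho=n\wedge v=n-Q,\quad u=\beta X-c,\quad w=R-\Lambda=u+\alpha\mu z,
\]
and
\[
p=Y+\alpha n=\alpha v+\delta Y .
\]
At the first four events in the table, $p$ changes by $-\delta$, $1$, $\delta$ and $-\alpha$, respectively. Hence
\begin{equation}\label{drifts}
\LL n=-\mu z,\quad \LL v=w-\mu z,\quad \LL p=u,\quad \Gamma(p,p)=\delta^2\Lambda+\beta X+\alpha\delta\mu Z .
\end{equation}
For integers $x\ge0$ let
\[
h(x)=\frac{x(x+1)}2,\qquad D(x)=h(x)-h((x-\gamma)^+),\qquad \kappa(x)=1-\frac{(\gamma-x)^+(\gamma-x-1)^+}{2\gamma^2}.
\]
Direct calculation gives $h(x+\gamma)-h(x)-D(x)=\gamma^2\kappa(x)$ and $(\gamma x-\gamma^2)^+\le D(x)\le\gamma x$, as well as
\begin{equation}\label{kap}
\frac{\gamma+1}{2\gamma}=\kappa(0)\le\kappa(x)\le1,\qquad \kappa(x)-\kappa(0)\le\frac x\gamma,\qquad 1-\kappa(x)\le\frac{(\gamma-x)^+}\gamma .
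\end{equation}
We abbreviate $\kappa=\kappa(X)$. Under Scheme B,
\begin{equation}\label{Lh}
\LL h(X)=\gamma^2\Lambda\kappa-wD(X)-\epsilon XY+\epsilon Q .
\end{equation}

\begin{lem}\label{l1}
Under Scheme B the set $\mathcal S=\{X+\gamma Y\ge\gamma\}$ is closed, and the state $(\gamma,0,0)\in\mathcal S$ can be reached from every state.
\end{lem}

\begin{proof}
Only a correction with $Y\ge1$ can decrease $X+\gamma Y$, and every state with $Y\ge1$ lies in $\mathcal S$. So $\mathcal S$ is closed.

From any state, arrivals make $Y<0$, corrections then make $X$ as large as we wish, and acceptances make $Y\ge1$. Completions at which the agent leaves then give $N=0$ and $V\ge1$. From such a state, corrections bring $X$ to $0$. An arrival, followed by a completion at which the agent leaves, now gives $(\gamma,0,V-1)$. Repeat the last two steps until $V=0$.
\end{proof}

\noindent\emph{Conclusion of the proof of Theorem \ref{t1}.}
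Here constants may depend on all parameters. Jumps are bounded and rates grow at most linearly, so the chain is non-explosive. By Lemma \ref{l1} it has exactly one closed communicating class, and this class lies in $\mathcal S$. On $\mathcal S$ we have $Q\le X$ and $N\le Z+X$. Put $\ell=1+X+Z$ and $P=Y+\alpha N$. By \eqref{drifts}, \eqref{Lh} and the table, on $\mathcal S$,
\begin{align*}
\LL h(X)&\le-\beta\gamma X^2-\epsilon XY+C\ell, & \LL P^2&\le2P(\beta X-c)+C\ell,\\
\LL Q^2&\le-2\beta XQ+C\ell, & \LL N^2&\le-2\mu Z^2+C\ell .
\end{align*}
Let $W=1+2\beta h(X)+\epsilon P^2+\epsilon Q^2+KN^2$. Since $P=Y+\alpha Z+\alpha Q\ge Y^+-X$, for a large constant $K$ and some $c_1>0$,
\[
\LL W\le-2\beta^2\gamma X^2+2\beta\epsilon XZ-2K\mu Z^2-2\epsilon cY^++C\ell\le-c_1(X^2+Z^2+Y^+)+C .
\]
Corrections have rate at most $C\sqrt W$ and change $W$ by at most $C(X+1)\le C\sqrt W$. The other events have total rate at most $C\ell$ and change $W$ by at most $C\sqrt W$. Thus $\Gamma(W,W)\le C\ell W$. By Taylor's formula, for each integer $j\ge2$,
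\[
\LL W^j\le W^{j-1}(j\LL W+C_j\ell)\le-W^{j-1}
\]
outside a finite subset of $\mathcal S$. Proposition \ref{p1} gives positive recurrence of the closed class and finiteness of all moments. \qed

\medskip
In particular, under Scheme B, $\E\LL f=0$ for every $f$ of polynomial growth.

\section{Proof of Theorem \ref{t2}}\label{s6}

\subsection{Steady-state relations}

The first lemma applies to every policy. Its last part says that, when agents leave slowly, a short customer queue forces a long agent queue.

\begin{lem}\label{l2}
Under any policy the following hold.
\begin{itemize}
\item[(a)] $\E z=\E u=\E w=0$, $\E n=\E Q$ and $\E v=\E Y^+$.
\item[(b)] On an extended probability space there is a Poisson variable $\Pi$ with mean $\rho$ such that $\Pi\le N$ and $\E(N-\Pi)=\E Q$.
\item[(c)] If $t>0$ and $\Pi_t$ is Poisson with mean $\rho(1-e^{-\mu t})$, then
\[
\E\big(\Pi_t-\E\Pi_t-\E Y^+\big)^+\le\E Q+ct .
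\]
\end{itemize}
\end{lem}

\begin{proof}
Part (a) follows from \eqref{drifts}, $n=z+Q$ and $v=z+Y^+$.

Balancing the flows between $N=j$ and $N=j+1$ gives
\[
\Lambda\Prb(N=j)=\mu\E[Z;N=j+1]\le\mu(j+1)\Prb(N=j+1).
\]
So the likelihood ratio of $N$ to the Poisson law with mean $\rho$ is nondecreasing, and $N$ stochastically dominates that law. This gives (b).

For (c), let $N_1$ count the customers present at time $0$ whose remaining service requirement exceeds $t$. Let $\Pi_t$ count the customers who arrive at some time $s\in(0,t]$ with a requirement exceeding $t-s$. All these customers are present at time $t$. The variable $\Pi_t$ has the stated law and is independent of $(N_1,V(0))$. If $A$ is the number of acceptances in $(0,t]$, then $\E A=ct$ and
\[
Q(t)+A\ge(\Pi_t+N_1-V(0))^+ .
\]
By (a), $\E[N_1-V(0)]\ge e^{-\mu t}\rho-\rho-\E Y^+$. Apply Jensen's inequality conditionally on $\Pi_t$.
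\end{proof}

In the rest of this section the policy is Scheme B. Define
\[
\E^0f=\E[Xf]/\E X .
\]
This is the expectation just before a typical acceptance. Note that $a=\gamma^2\Lambda/(\epsilon\E X)$.

\begin{lem}\label{l3}
For all parameter values,
\begin{gather}
\epsilon\E[XY]=\gamma^2\Lambda\E\kappa-\E[wD(X)]+\epsilon\E Q,\label{king}\\
\epsilon\E Y\ge\E[R(\gamma-X)^+]\ge0,\label{push}\\
\E[R;Y=j]=\Lambda\Prb(Y=j+1)\quad\text{for all }j\in\mathbb Z,\label{cross}\\
\E[up]=-c .\label{up}
\end{gather}
Moreover, if $\chi:\mathbb R\to\mathbb R$ is Lipschitz, then
\begin{equation}\label{palm}
|\E^0\chi(p)-\E\chi(p)|\le\operatorname{Lip}(\chi).
\end{equation}
\end{lem}

\begin{proof}
Identity \eqref{king} is the mean of \eqref{Lh}. Inequality \eqref{push} follows from
\[
\LL X=-\gamma w+R(\gamma-X)^+-\epsilon Y+\epsilon Y^+\one\{X=0\}.
\]
Identity \eqref{cross} balances the flows between $Y=j$ and $Y=j+1$. By \eqref{drifts}, $\E\Gamma(p,p)=2c$, so the test function $p^2$ gives \eqref{up}. Finally, use an antiderivative of $\chi$, evaluated at $p$, as a test function. Taylor's formula gives $|\E[u\chi(p)]|\le c\operatorname{Lip}(\chi)$, and $\E[u\chi(p)]=c(\E^0\chi(p)-\E\chi(p))$.
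\end{proof}

\subsection{The system at acceptance times}

From now on in this section we assume \eqref{H}, with $\rho\ge1$ and $\theta\le1$. \emph{Constants $C$ depend only on $\beta$ and $\mu$; in particular, they do not depend on the gains.} Theorem \ref{t1} gives $Q\le X$. Together with Lemma \ref{l2}(a),(b) and $\E(\Pi-\rho)^4\le4\rho^2$, this gives
\begin{equation}\label{basic}
\E Q\le\E X\le C\theta\sigma,\qquad \E(n^-)^4\le4\sigma^4,\qquad \E(|n|+|z|+|u|+|w|)\le C\sigma .
\end{equation}
Also $\E p=\E Y^+-\delta\E Q$, and so
\begin{equation}\label{Ep}
\E p\le\E|Y|\le\E p+C\sigma .
\end{equation}

\begin{lem}\label{l4}
We have $\E^0Q^2+\E^0(v^-)^2\le C\sigma^2$ and $\E Q^2\le C\theta\sigma^2$.
\end{lem}

\begin{proof}
Let $q=(\E^0Q^2)^{1/2}$. Then $\E Q^2\le\E[XQ]\le C\theta\sigma q$. Balancing the flows of $V$ gives $\beta\E[X;V=j]=\delta\mu\E[Z;V=j+1]$. Since $Z\le V$, for $j<\rho$ we get $\E^0\one\{V=j\}\le2\Prb(V=j+1)$. Using $v^-\le n^-+Q$, we obtain
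\begin{equation}\label{vminus}
\E^0(v^-)^2\le2\E(v^-+1)^2\le C(\sigma^2+\sigma q).
\end{equation}
Multiply \eqref{cross} for $j=-i$ by $i(i-1)$ and sum over $i\ge1$. The result is $\E[RQ(Q-1)]=\Lambda\E[Q(Q+1)]$, that is, $\E[wQ(Q-1)]=2\Lambda\E Q$. When $Q>0$ we have $z=v$, and hence $w\ge\beta X-c-\mu v^-$. Since $Q\le X$,
\[
\beta\E[XQ(Q-1)]\le2\Lambda\E X+\E[X(c+\mu v^-)Q].
\]
Divide by $\E X$, and use \eqref{vminus} and the Cauchy--Schwarz inequality:
\[
q^2\le C\sigma^2+Cq\sqrt{\sigma^2+\sigma q}.
\]
Thus $q\le C\sigma$, and the remaining claims follow.
\end{proof}

The next lemma localizes \eqref{king}. Call $g$ a \emph{cutoff} if $g=G(n/\sigma)$ or $g=G(p/\sigma)$, where $G:\mathbb R\to[0,1]$ is twice continuously differentiable with $|G'|,|G''|\le10$. The function $G$ may vary along the sequence. We fix one nondecreasing such function $G_0$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

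\begin{lem}\label{l5}
For every sequence of cutoffs $g$,
\[
a\big(\E[\kappa g]-o(1)\big)\le\E^0[Y^+g]\le a\big(\E[\kappa g]+o(1)\big)+C\sigma .
\]
\end{lem}

\begin{proof}
\emph{Lower bound.} By \eqref{H} we can choose integers $k\ge2$ with $k/\sigma\to0$ and $k/(1+\theta\sigma)\to\infty$. Put $m=\gamma k$ and
\[
f(x)=\sum_{j=1}^xt(j),\qquad\text{where } t(j)=(\min\{j,2m-j\})^+\text{ for }j\in\mathbb Z.
\]
Then $0\le f\le m^2$, and $f=h$ on $[0,m]$. The two increments
\[
f(x+\gamma)-f(x)=\sum_{i=1}^\gamma t(x+i),\qquad f(x)-f((x-\gamma)^+)=\sum_{i=1}^\gamma t(x+i-\gamma)
\]
lie in $[0,\gamma m]$. The first minus the second equals $\gamma^2\kappa(x)$ if $x\le m-\gamma$. It is always at least $-\gamma^2$, because $t$ is $1$-Lipschitz. Corrections contribute at least $-\epsilon XY^+$ to the drift of $f(X)$. Therefore
\[
\LL f(X)\ge\gamma^2\Lambda\big(\kappa-2\cdot\one\{X>m-\gamma\}\big)-\gamma m|w|-\epsilon XY^+ .
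\]
Corrections do not change $g$. The other events have mean total rate at most $3\Lambda$, and they change $n$ and $p$ by at most $1$. By \eqref{drifts}, \eqref{basic} and Taylor's formula,
\[
\E|\LL g|\le C,\qquad \E|\Gamma(f(X),g)|\le C\gamma m\sigma .
\]
Now $\E\LL(f(X)g)=0$ and Markov's inequality give
\[
\frac{\E^0[Y^+g]}a=\frac{\epsilon\E[XY^+g]}{\gamma^2\Lambda}\ge\E[\kappa g]-\frac{2\E X}{k-1}-C\Big(\frac k\sigma+\frac{k^2}{\sigma^2}\Big)=\E[\kappa g]-o(1).
\]

\emph{Upper bound.} We have $-w\le c+\mu v^-+\mu n^--\beta X$ and $0\le D(X)\le\gamma X$. Hence
\[
-wD(X)\le\gamma X(c+\mu v^-)+\gamma X(\mu n^--\beta X)^+\le\gamma X(c+\mu v^-)+C\gamma(n^-)^{3/2}X^{1/2}.
\]
By Lemma \ref{l4}, \eqref{basic} and the Cauchy--Schwarz inequality, the mean of the right side is at most $C\gamma\sqrt\theta\,\sigma^2$. Divide \eqref{king} by $\epsilon\E X$ and use $\E^0Q\le C\sigma$ to get
\[
\E^0Y^+\le a(\E\kappa+C\sqrt\theta)+C\sigma .
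\]
Subtract from this the lower bound for the cutoff $1-g$.
\end{proof}

The last lemma controls the acceptances that occur while $N$ is unusually large.

\begin{lem}\label{l6}
Assume also \eqref{H2}. Fix $\eta\in(0,1)$, and let $K=(1+\eta)b$ and $\zeta=n-Y$. Then $\E^0(\zeta-K)^+\le C\sigma$ eventually along the sequence.
\end{lem}

\begin{proof}
Put $K_0=K-2-\sigma$. Then $K_0\sim K$, and eventually $K_0\le\rho$. By Lemma \ref{l2}(b) and Proposition \ref{p2}, eventually
\[
\E(n+Q-K_0)^+\le\E(\Pi-\rho-K_0)^++2\E Q\le\sigma\theta^{(1+\eta)^2+o(1)}+C\theta\sigma\le C\theta\sigma .
\]
Both $n$ and $\zeta$ are at most $n+Q$, and $Z\le2\rho+(n-K_0)^+$. It follows that
\begin{equation}\label{tail}
\E(\zeta-K)^+\le C\theta\sigma,\qquad \Prb(\zeta>K-2)\le C\theta,\qquad \E[\Lambda+\mu Z;\zeta>K-2]\le C\theta\sigma^2 .
\end{equation}
At the first four events, $\zeta$ changes by $2,-1,-2,-1$. Thus $\LL\zeta=c-\beta X-(1+\alpha)\mu z$. For $F=\frac12((\zeta-K)^+)^2$, Taylor's formula gives
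\[
\LL F\le(\zeta-K)^+(c-\beta X+2\mu z^-)+\tfrac12\beta X+2(\Lambda+\mu Z)\one\{\zeta>K-2\}.
\]
Since $\zeta\le z+2Q$, we have $z^-(\zeta-K)^+\le z^-(2Q-z^-)^+\le Q^2$. Take means and use \eqref{tail} and Lemma \ref{l4}. This gives $\beta\E[X(\zeta-K)^+]\le C\theta\sigma^2$. Finally divide by $\beta\E X=\mu\theta\sigma$.
\end{proof}

\noindent\emph{Conclusion of the proof of Theorem \ref{t2}.}
The claim about $\E Q$ is part of \eqref{basic}. Note that $\sigma=o(b)$.

\emph{Step 1: $\E Y^+\ge(1-o(1))b$.} Suppose that $\E Y^+\le(1-\eta)b$ along a subsequence, for some $\eta\in(0,1)$. Fix $t$ so large that $r=(1-\eta)^2/(1-e^{-\mu t})<1$. Lemma \ref{l2}(c), Proposition \ref{p2} and \eqref{basic} give $\sigma\theta^{r+o(1)}\le(C+\mu t)\theta\sigma$. This is impossible as $\theta\to0$.

\emph{Step 2: $\E|Y|\ge(1-o(1))a\E\kappa$.} Fix $L\ge1$ and take $g=G_0(n/\sigma+L+1)$. Then $\E g\ge1-C/L$ by \eqref{basic}. Where $g>0$, we have $Y=p-\alpha n\le p+(L+1)\sigma$. Also $p^-\le v^-+Q$. Hence, in every state,
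\[
Y^+g\le p+v^-+Q+(L+1)\sigma .
\]
Apply $\E^0$, and use Lemmas \ref{l4} and \ref{l5}, \eqref{palm} and \eqref{Ep}:
\begin{equation}\label{low}
\E|Y|\ge a\big(\E\kappa-C/L-o(1)\big)-(L+C)\sigma .
\end{equation}
The derivation of \eqref{low} did not use \eqref{H2}. By Step 1, $\sigma=o(\E|Y|)$. Since $\E\kappa\ge1/2$ and $L$ is arbitrary, the claim follows. By \eqref{kap}, $a\E\kappa\ge a_0$, so the lower bound of the theorem is proved.

\emph{Step 3: the upper bound.} Let $\bar\kappa\in[1/2,1]$ be any sequence of numbers with $\E(\kappa-\bar\kappa)^+\to0$, and put $M=\max\{\bar\kappa a,b\}$. We show that $\E|Y|\le(1+o(1))M$. By Lemma \ref{l5}, for all cutoffs $g$,
\begin{equation}\label{loc}
\E^0[Y^+g]\le M\E g+o(M).
\end{equation}
Fix $\eta\in(0,1)$ and $L\ge1$, and let $K$ and $\zeta$ be as in Lemma \ref{l6}. Put
\[
g_1=G_0\Big(\frac{p-(1+2\eta)M}{\eta M}\Big),\qquad g_2=G_0(n/\sigma-L).
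\]
Both are cutoffs once $\eta M\ge\sigma$, and $\E g_2\le C/L$. We claim that
\begin{equation}\label{point}
pg_1\le Y^+g_1+(L+1)\sigma+\frac3\eta\big((\zeta-K)^++2Y^+g_2\big).
\end{equation}
If $n\le(L+1)\sigma$, this follows from $p=Y+\alpha n$. If $g_1=0$, it is trivial. In the remaining case, $g_2=1$, $p\le n+Y=\zeta+2Y$ and $p>(1+2\eta)M$. Since $K\le(1+\eta)M$, we then have $p\le\frac3\eta(p-K)$, and \eqref{point} follows.

As a function of $p$, the product $pg_1$ has Lipschitz constant at most $C/\eta$. Apply $\E^0$ to \eqref{point}, and use \eqref{palm}, \eqref{loc} and Lemma \ref{l6}. We obtain
\[
\E\big(p-(1+3\eta)M\big)^+\le\E[(p-M)g_1]\le\frac{CM}{\eta L}+o(M).
\]
By \eqref{Ep}, $\limsup\E|Y|/M\le1+3\eta+C/(\eta L)$. Let $L\to\infty$ and then $\eta\to0$. The choice $\bar\kappa=1$ gives the upper bound of the theorem.

\emph{Step 4: the exact constants.} If $\gamma/c\to\infty$, then $\E(\kappa-\kappa(0))\le\E X/\gamma\to0$ by \eqref{kap}. Step 3 applies with $\bar\kappa=\kappa(0)$, and so $\E|Y|\sim\max\{a_0,b\}$.

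If $\gamma/c\to0$, note that \eqref{push} gives $\Lambda\E(\gamma-X)^+\le\epsilon\E Y+\gamma\E|w|$. By \eqref{kap}, \eqref{basic} and Step 3,
\[
a\E(1-\kappa)\le\frac{\beta\gamma}c\,\E Y+\frac{Ca}\sigma=o(\max\{a,b\}).
\]
Steps 1--3 now give $\E|Y|\sim\max\{a,b\}$. \qed

\section{Proof of Theorem \ref{t3}}\label{s7}

Parts (i) and (ii) will follow from Theorem \ref{t2}. For part (iii) we first show that, under \eqref{H}, every policy with queues of order $\sigma$ behaves like a mixture of constant staffing levels.

\begin{lem}\label{l7}
Assume \eqref{H}, and consider policies with $\E|Y|=O(\sigma)$. Then $(n/\sigma,v/\sigma)$ is tight. If $(\xi,S)$ is any subsequential limit in distribution, then $S>0$ almost surely, and
\[
\E\big[|\xi-S|\,\big|\,S\big]=J(S),\qquad \E\big[(\xi\wedge S)^2\,\big|\,S\big]=1-S(J(S)-S).
\]
\end{lem}

\begin{proof}
Tightness follows from $\E|n|\le\sigma+\E Q$ and $v=n+Y$. Let $f$ be smooth with compact support in $\mathbb R^2$, and use the test function $f(n/\sigma,v/\sigma)$. Changes of $V$ occur at mean rate $2c$, so they contribute $O(c/\sigma)=O(\theta)$ to the mean drift. By Taylor's formula, changes of $N$ contribute $\mu(\partial_1^2f-(z/\sigma)\partial_1f)+O(1/\sigma)$, uniformly in the state. In the limit,
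\[
\E\big[\partial_1^2f(\xi,S)-(\xi\wedge S)\partial_1f(\xi,S)\big]=0 .
\]
Take $f$ of product form, with the first factor ranging over a countable dense family of test functions. It follows that, for almost every $s$ under the law of $S$, the conditional law $\pi_s$ of $\xi$ satisfies $(\pi_s'+(x\wedge s)\pi_s)'=0$ in the sense of distributions. So $\pi_s'+(x\wedge s)\pi_s$ is a constant. Testing against a bump function translated to $+\infty$ shows that the constant is zero, because $\pi_s$ is a finite measure.

Therefore $\pi_s$ has a density proportional to $\exp(-\int_0^x(y\wedge s)\,dy)$. This is integrable only if $s>0$. In that case the density is proportional to $\phi(x)$ for $x\le s$ and to $\phi(s)e^{-s(x-s)}$ for $x>s$, with normalizing constant $\Phi(s)+\phi(s)/s$. Direct integration gives
\[
\int(s-x)^+d\pi_s=s,\quad \int(x-s)^+d\pi_s=J(s)-s,\quad \int(x\wedge s)^2d\pi_s=1-s(J(s)-s).\qedhere
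\]
\end{proof}

The \emph{replacement policy} with integer level $B$ keeps $X+V=B$, by inviting one agent whenever an agent leaves. It is the analogue of a base-stock policy in inventory theory, and it never withdraws an invitation.

\begin{lem}\label{l8}
If $d=B-\rho-c/\beta>0$, the replacement policy has a stationary distribution with all moments finite. Under it, $\E Y^+=d$ and
\begin{equation}\label{repl}
d\,\E Q\le\rho-\E z^2+(1+\mu/\beta)\sqrt{(c/\beta)\,\E z^2}.
\end{equation}
\end{lem}

\begin{proof}
The chain $(N,V)$ is irreducible on $\mathbb Z_+\times\{0,\dots,B\}$. Put $x=X-c/\beta$. Then $v=d-x$, $Y^+=d-x-z$ and $\LL x=\delta\mu z-\beta x$. The function $W=(\beta+\delta\mu)N+\mu X$ has drift $-\beta\mu(d-Y^+)$, which equals $-\beta\mu d$ when $N\ge B$. Jumps and rates are bounded, so Proposition \ref{p1} applies with $f=e^{tW}$ and $F$ a multiple of $f$, for small $t>0$. This proves the first claim. Lemma \ref{l2}(a) gives $\E Y^+=d$.

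The test functions $n^2$, $x^2$ and $nx$ give, in turn,
\[
\E[nz]=\rho,\qquad \beta\E x^2=c+\delta\mu\E[xz],\qquad \beta\E[nx]=-\mu\E[xz].
\]
Since $QY^+=0$ and $Q=n-z$,
\[
d\,\E Q=\E[(n-z)(x+z)]=\rho-\E z^2-(1+\mu/\beta)\E[xz].
\]
If $\E[xz]\ge0$, then \eqref{repl} is immediate. Otherwise $\E x^2\le c/\beta$, and \eqref{repl} follows from the Cauchy--Schwarz inequality.
\end{proof}

\noindent\emph{Conclusion of the proof of Theorem \ref{t3}.}
Theorem \ref{t2} holds for every sequence of gains, and hence for nearly optimal ones.

(i) Each of \eqref{ns1} and \eqref{ns2} implies $\epsilon<\beta\gamma^2/2$, and so $a_0>1/\delta$. This gives the lower bound. For the upper bound, let $\gamma\to\infty$ with $\gamma/c\to\infty$, and set $\epsilon=(\beta\gamma^2-\gamma\mu)/2$. Then \eqref{ns2} eventually holds and $a_0\sim1/\delta$. Also $\delta b=\theta\sqrt{2\log(1/\theta)}\to0$. Hence $\E|Y|\sim1/\delta$.

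(ii) The lower bound is contained in Theorem \ref{t2}. It is attained by any fixed $\gamma$ and $\epsilon=1/\delta$, since $a$ is then constant.

(iii) Lemma \ref{l7} and Fatou's lemma give $\liminf\E|Y|/\sigma\ge J_*$ for every sequence of policies. For the upper bound, let $s_*$ minimize $J$, and use the replacement policy with $B=\lceil\rho+c/\beta+s_*\sigma\rceil$. Then $d\sim s_*\sigma$. Since $c=o(\rho)$, inequality \eqref{repl} shows first that $\E z^2=O(\rho)$, and then that
\[
d\,\E Q\le\rho-\E z^2+o(\rho).
\]
In particular Lemma \ref{l7} applies. Since $\E|v-d|\le2c/\beta=o(\sigma)$, every limit has $S=s_*$. By Fatou's lemma, $\liminf\E z^2/\rho\ge1-s_*(J_*-s_*)$. So $\limsup\E Q/\sigma\le J_*-s_*$, and $\E|Y|=d+\E Q\le(J_*+o(1))\sigma$. \qed

\section{Proof of Theorem \ref{t4}}\label{s8}

In this section $\rho\ge1$ and $\alpha\in[0,1)$ are arbitrary. Constants, including those in $O(\cdot)$, depend only on $\beta,\mu,\gamma,\epsilon$. Put
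\[
H=\E u^2+\beta\epsilon\E Q^2,\qquad T=\sqrt{\rho+H}.
\]
The test function $n^2$ gives $\E[nz]=\rho$. Since $Q=n-z$,
\begin{equation}\label{nz}
\E n^2+\E z^2=\E Q^2+2\rho,\qquad \E[Qz]=\rho-\E z^2 .
\end{equation}
Thus $n,z,u,w$ and $Q$ all have $L^2$ norm $O(T)$. Also $c\le\Lambda=O(\sigma T)$.

\begin{lem}\label{l9}
We have $H\le2\E[uw]+O(\sigma T)$.
\end{lem}

\begin{proof}
Let $\psi(y)=\sqrt{(y^-)^2+\rho}-\sigma$, and write $\psi=\psi(Y)$. Then $0\le Q-\psi\le\sigma$. The first differences of $\psi(\cdot)$ lie in $[-1,0]$, and its second differences lie in $[0,1/\sigma]$. We use the test function $\psi\omega$, where $\omega=u+\alpha\mu v$.

If $Y\ge1$, then $\LL(\psi\omega)=0$. If $Y\le0$, then $\omega=w$. Moreover $X\ge\gamma$ by Theorem \ref{t1}, so no jump of $X$ is truncated. In this case \eqref{drifts} gives
\begin{align*}
\LL\omega&=(\alpha\mu-\beta\gamma)w+\beta\epsilon Q-\alpha\mu^2z,\\
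\LL\psi&=w\,[\psi(Y+1)-\psi(Y)]+\Lambda\,[\psi(Y+1)-2\psi(Y)+\psi(Y-1)].
\end{align*}
So $\omega\LL\psi\ge-w^2-\Lambda|w|/\sigma$. Also $|\Gamma(\psi,\omega)|\le C(\Lambda+R)$. Taking means,
\[
(\alpha\mu-\beta\gamma)\E[w\psi]+\beta\epsilon\E[Q\psi]-\alpha\mu^2\E[z\psi]\le\E w^2+O(\sigma T).
\]
By \eqref{cross}, $\E[w\psi]=\Lambda\E[\psi(Y-1)-\psi(Y)]\in[0,\Lambda]$. Replacing $\psi$ by $Q$ in the other two terms costs $O(\sigma T)$. With \eqref{nz} we obtain
\[
\beta\epsilon\E Q^2+\alpha\mu^2\E z^2\le\E w^2+O(\sigma T).
\]
The lemma follows, because $w^2=2uw-u^2+\alpha^2\mu^2z^2$ and $\alpha^2\le\alpha$.
\end{proof}

\noindent\emph{Conclusion of the proof of Theorem \ref{t4}.}
Since $|D(X)-\gamma X|\le\gamma^2$ and $\E w=0$, we have $\beta\E[wD(X)]=\gamma\E[uw]+O(T)$. By \eqref{up}, $\beta\E[XY]=c\E Y-c-\alpha\E[un]$. Substitution in \eqref{king} gives
\[
\gamma\E[uw]+\epsilon c\,\E Y=\alpha\epsilon\E[un]+O(\sigma T).
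\]
Let $\tau=\sqrt{\epsilon/(\beta\gamma^2)}<1$. Then $(2\epsilon/\gamma)|un|\le\tau(u^2+\beta\epsilon n^2)$. By Lemma \ref{l9} and \eqref{nz},
\[
(1-\tau)H+\frac{2\epsilon c}\gamma\,\E Y\le C\sigma T .
\]
Both terms on the left are nonnegative, by \eqref{push}. Therefore $T\le C\sigma$ and $\E Y\le C\rho/c\le C/\delta$. This proves the upper bound, since $\E|Y|=\E Y+2\E Q$.

For the lower bound, sum \eqref{cross} over $j<i$. This gives $\Lambda\Prb(Y=i)=\E[w;Y<i]\le C\sigma$. So every value of $Y$ has probability at most $C/\sigma$, and $\E|Y|\ge\sigma/C$ for large $\rho$. If the lower bound of the theorem failed, there would be a sequence with $\rho\to\infty$ and $\E|Y|=o(\sigma+1/\delta)$. Along it $\theta\to0$, and hence $\delta\E|Y|\to0$. But \eqref{low}, with a large fixed $L$, gives $\liminf\delta\E|Y|\ge\beta\gamma^2/(4\epsilon)$. This is a contradiction. \qed

\section{Numerical examples}\label{s9}

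The values in this section are consequences of the results above; no simulation is involved.

\begin{exmp}
Let $1-\alpha=\rho^{-\nu}$ with $\nu>1/2$. The three values in Theorem \ref{t3} are
\[
\rho^\nu,\qquad \sqrt{(2\nu-1)\rho\log\rho},\qquad J_*\sqrt\rho .
\]
If $\nu>1$, the agent utilization $\E Z/\E V$ tends to zero under any gains satisfying \eqref{ns1} or \eqref{ns2}. This does not contradict \cite{NS}, where $\alpha$ is held fixed as the load grows.
\end{exmp}

\begin{exmp}
Take the parameters of Example 1 in \cite{NS}, with $\alpha$ raised from $0.7$ to $0.999$:
\[
\Lambda=1000,\quad \alpha=0.999,\quad \beta=\mu=1,\quad \gamma=2,\quad \epsilon=1.5 .
\]
Condition \eqref{ns1} still holds. Here $\E X=c=1$, and $\E Q\le1/2$ by Theorem \ref{t1}. The function $f(x)=(2x-1)^+$ satisfies $f(x+2)-2f(x)+f((x-2)^+)\ge3-x$ on $\mathbb Z_+$, and its unit increments lie in $[0,2]$. So $\E\LL f(X)=0$ gives
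\[
2\epsilon\E Y^+\ge\Lambda(3-\E X)-4\E w^+ .
\]
By Lemma \ref{l2}, $\E w^+=\E w^-\le c+\E z^-=c+\E z^+\le c+\sigma/2+\E Q<17.4$. Hence Scheme B keeps more than $640$ agents idle on average, against $1000$ busy ones.

The replacement policy with $B=1031$ has $d=30$, and \eqref{repl} gives $30\,\E Q\le1001$. Its mean total queue is below $64$, which is more than ten times smaller.
\end{exmp}

\section{Conclusions}\label{s10}

For fixed gains, the local stability conditions of Nguyen and Stolyar yield steady-state queues of order $\sqrt\rho$ exactly as long as the mean session length is $O(\sqrt\rho)$. For longer sessions, subject to \eqref{H2}, the best mean queue compatible with these conditions is asymptotic to the session length itself. Dropping the conditions reduces it to $\sqrt{2\rho\log(1/\theta)}$ and no further. This is still larger, by an unbounded factor, than what the replacement policy achieves.

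These results concern the stylized scheme with an integer gain $\gamma\ge1$. They do not cover randomized versions in which $\gamma$ is allowed to tend to zero. The replacement policy also needs to know the load, which the feedback scheme does not. It remains open whether a simple rule that knows neither the load nor the return probability can keep the mean queue of order $\sqrt\rho$ uniformly in $\alpha$.

\end{document}
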